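\documentclass[twoside,twocolumn,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Exceeding the Blokh--Zyablov Exponent near Capacity with Linear-Time Doubly-Generalized LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the block error exponent achievable with linear-time encoding and decoding is studied through structured doubly-generalized LDPC (D-GLDPC) codes with a multistage decoder. Near capacity, the Blokh--Zyablov exponent is one quarter of the optimum. It is proved that, on every binary-input memoryless symmetric channel with capacity strictly between 0 and 1, a fraction of about $0.383$ of the optimum is achievable as the rate tends to capacity. The gain comes from variable nodes whose length $b$ is inversely proportional to the exponent. In this regime, a matching converse is given for multistage decoders with symmetric node rules, bounded-distance check decoding and $o(\sqrt b)$ stages. Furthermore, on the binary symmetric channel with crossover probability $p$, at rate $1-h(cp)$ with fixed $c>1$, linear-time codes attain a fraction of the sphere-packing exponent tending to 1 as $p\to0$. The Blokh--Zyablov fraction tends to 0 in this limit. All running times are linear in the block length for a fixed channel and rate.
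\end{abstract}

\section{Introduction}
In a doubly-generalized LDPC (D-GLDPC) code \cite{wang06}, both sides of a Tanner graph \cite{tanner} may carry arbitrary linear block codes. The transmitted bits are the information bits of the variable nodes. Paolini, Fossorier and Chiani \cite{pfc} derived the stability condition of these codes on the erasure channel. They also stressed that a variable node acts through its generator matrix, and not only through its code. The purpose of generalized nodes is to obtain low error probabilities close to capacity with a simple decoder. A threshold analysis does not measure how fast the error probability decays, which is the question considered here.

Let $C$ and $V$ be the capacity and the dispersion of a binary-input memoryless symmetric (BMS) channel. At rate $R$, no code sequence has an error exponent above the sphere-packing exponent $E_{\rm sp}(R)$, and near capacity random codes attain it \cite{gallager}. As $\varepsilon\to0$,
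\begin{equation}\label{eq:sp}
E_{\rm sp}(C-\varepsilon)=(1+o(1))\frac{\varepsilon^2}{2V}.
\end{equation}
Concatenated codes \cite{forney} give a positive exponent in polynomial time. Their multilevel version \cite{bz} gives the Blokh--Zyablov exponent
\begin{equation}\label{eq:bz}
E_{\rm BZ}(R)=\max_{R\le r\le C}(r-R)\Big[\int_0^r\frac{{\rm d}x}{E_L(x)}\Big]^{-1},
\end{equation}
where $E_L\le E_{\rm sp}$ is Gallager's random-coding or expurgated exponent. Expander constructions later reduced the complexity of these schemes to linear \cite{barg,gi,wangluo}. To the author's knowledge, \eqref{eq:bz} is the best published exponent near capacity for linear-time decoding. On the binary symmetric channel (BSC), the same holds for polynomial-time decoding.

By \eqref{eq:sp}, the integral in \eqref{eq:bz} is at least $(2V-o(1))/(C-r)$ as $r\to C$. Since $(r-R)(C-r)\le(C-R)^2/4$,
\begin{equation}\label{eq:quarter}
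E_{\rm BZ}(C-\varepsilon)\le\big(\tfrac14+o(1)\big)E_{\rm sp}(C-\varepsilon).
\end{equation}

This paper shows that linear-time codes can do better, in two regimes. First, on every BMS channel with $0<C<1$, the fraction $1/4$ can be raised to $1/\kappa_0^2\approx0.383$, where
\begin{equation}\label{eq:k0}
\kappa_0=\int_{-\infty}^{\infty}\sqrt{Q(t)(1-Q(t))}\,{\rm d}t\approx1.615
\end{equation}
and $Q$ is the Gaussian tail function. Second, on the BSC with $p\to0$, at rate $1-h(cp)$ with fixed $c>1$, the fraction can be raised to $1-o(1)$. This is optimal, and it exceeds \eqref{eq:bz} by an unbounded factor.

The architecture is that of generalized concatenation \cite{bz,imai}, with check codes built as in \cite{ss,spielman,ael,gi}. That a random $b\times b$ matrix has a transition window of width about $\sqrt b$ is familiar from polar codes with large kernels \cite{fhmv,gry}. The new point is the choice of $b$. The exponent \eqref{eq:bz} is obtained by letting $b\to\infty$ at a fixed exponent $E$. Here the product $bE$ is kept small, and the resulting tradeoff is evaluated exactly.

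Some limits should be stated. The sphere-packing exponent is not reached on any fixed channel. The codes are structured, and the decoder is not belief propagation. In the first result, the cost per bit may be exponential in $\varepsilon^{-2}$.

\section{Definitions and Basic Notation}
Rates and entropies are in bits, and exponents are in nats. The binary entropy is $h$, and
$$D(r\|\pi)=r\ln\frac r\pi+(1-r)\ln\frac{1-r}{1-\pi}.$$
The channel is BMS with $0<C<1$, and $H=1-C$. For an input $x\in\F_2^b$ and an output $y$, let
$$\imath(x,y)=-\sum_{l=1}^b\log_2P(x_l|y_l),$$
where the posterior refers to a uniform input. If $x$ is sent, $\imath(x,y)$ is a sum of $b$ i.i.d.\ nonnegative terms with mean $H$ and variance $V>0$. Each term $Z$ satisfies $\E\,2^Z\le2$. The notation $\sigma=\sqrt{bV}$ is used throughout.

Time is measured on a random access machine, with unit cost for arithmetic on channel likelihoods.

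\begin{definition}[linear-time exponent]
$E_{\rm lin}(R)$ is the supremum of the numbers $E$ for which there are binary linear codes of lengths $n\to\infty$ and rates at least $R$, with encoding and decoding time $O(n)$ and block error probability at most $e^{-n(E-o(1))}$.
\end{definition}

The codes have $B$ variable nodes and length $n=bB$, with $b$ fixed as $B\to\infty$. Each node holds $b$ transmitted bits $x$. Its $b$ \emph{sockets} carry the bits of $x\mathbf G$, where $\mathbf G$ is an invertible $b\times b$ matrix. The component code is thus the whole space, and only its representation matters.

Integers $0=m_0<m_1<\dots<m_J=b$ divide the sockets into $J$ \emph{levels}. Level $j$ consists of sockets $m_{j-1}+1,\dots,m_j$, regarded as one symbol of $w_j=m_j-m_{j-1}$ bits. The $B$ symbols of level $j$ must form a word of an $\F_2$-linear \emph{check code} $\mathcal C_j\subseteq(\F_2^{w_j})^B$. A level is \emph{frozen} if $\mathcal C_j=\{0\}$. The \emph{redundancy} of a code is one minus its rate. If $\mathcal C_j$ has redundancy $r_j$, the overall rate satisfies
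\begin{equation}\label{eq:rate}
b(1-R)=\sum_jw_jr_j .
\end{equation}
Encoding consists of encoding each $\mathcal C_j$ and applying $\mathbf G^{-1}$ at each node.

The \emph{multistage decoder} treats the levels in order. At level $j$, every node applies the same \emph{node rule} to its channel output and its first $m_{j-1}$ sockets. It returns a symbol or an erasure. Then $\mathcal C_j$ is decoded, and the result is passed back to the nodes. The decoder succeeds exactly when each level succeeds given correct earlier levels. Earlier levels will therefore always be assumed correct.

The node rules are \emph{symmetric} if the joint law of the outcomes (correct, erased or wrong) at the $J$ levels does not depend on $x$. The \emph{cost} of a pattern of outcomes is the number of erasures plus twice the number of wrong symbols.

\section{Check Codes and Binomial Tails}
The first two lemmas provide the check codes, which are themselves codes on graphs of bounded degree. They are versions of results in \cite{ss,spielman} and \cite{ael,gi}, respectively. Proofs are included for the parameters needed later.

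\begin{lemma}\label{lem:binary}
There is an absolute constant $c_1$ with the following property. For $0<\delta\le1/2$ and all large $B$, some binary linear code of length $B$ and redundancy at most $c_1\delta\ln(1/\delta)$ corrects $\delta B$ errors, with encoding and decoding time $O(B)$.
\end{lemma}
\begin{IEEEproof}
Let $\ell=\lceil\log_2(1/\delta)\rceil+3$. Take $\ell$ groups of $\lceil512\delta B\rceil$ parity checks, and join each of $B$ bits to one random check in each group. The probability that some set of $k\le2\delta B$ bits has at most $3\ell k/4$ neighbors is at most
$$\Big(\frac{eB}k\Big)^k2^{\ell k}\Big(\frac k{512\delta B}\Big)^{\ell k/4}\le\Big(\frac{e\,2^{-\ell}}{2\delta}\Big)^k\le\Big(\frac e{16}\Big)^k .$$
The sum over $k\ge1$ is below 1, so some graph has no such set. Splitting the checks of large degree bounds all degrees, preserves expansion, and at most doubles the number of checks. With this expansion, the flipping algorithm of \cite{ss} recovers any vector of weight at most $\delta B$ from its syndrome in linear time.

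By \cite{spielman}, there is an absolute constant $c$ such that $k$ bits can be linearly encoded into at most $ck$ bits, protected against $k/c$ errors, with linear-time algorithms. Apply this code to the syndrome of the message, padded to at least $c\delta B$ bits, and append the result to the message. The appended part has $O(\delta\ln(1/\delta)B)$ bits. Shorten the message so that the total length is $B$, or take the zero code if no room is left. The decoder recovers the syndrome first, and then the message.
\end{IEEEproof}

\begin{lemma}\label{lem:mds}
For every $\eta>0$ there is an integer $s$ with the following property. For $r>0$ and all large $B$, some $\F_2$-linear code in $(\F_2^s)^B$ of redundancy at most $r+\eta$ corrects every pattern of cost at most $rB$, with encoding and decoding time $O(B)$.
\end{lemma}
\begin{IEEEproof}
If $r+\eta\ge1$, take the zero code. Otherwise choose $\ell$, depending only on $\eta$, such that $\delta=16/(\ell\eta^2)$ satisfies $\delta\le1/2$ and $c_1\delta\ln(1/\delta)\le\eta/2$. Put $a=\lceil\log_2\ell\rceil$ and $s=a\ell$. By \cite{mss}, there is an $\ell$-regular bipartite multigraph on $B+B$ vertices whose biadjacency matrix has second singular value at most $2\sqrt\ell$.

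Encode the message with the code of Lemma~\ref{lem:binary} for this $\delta$, and cut the result into $B$ equal pieces, one per left vertex. Encode each piece with a Reed--Solomon code of length $\ell$ over $\F_{2^a}$ having $\lfloor(r+\eta/2)\ell\rfloor$ parity symbols. Place its symbols on the edges of the vertex. The edges at each right vertex form one symbol of $\F_2^s$. The redundancy is at most $r+\eta$.

The costs at the right vertices lie in $[0,2]$, so they have variance at most 1. Their mean is at most $r$. Their averages over the neighborhoods of the left vertices have the same mean, and variance at most $4/\ell$. By Chebyshev's inequality, at most $\delta B$ of these averages exceed $r+\eta/2$. All other pieces are recovered by Reed--Solomon decoding, and the binary code corrects the rest.
\end{IEEEproof}

For $\theta>0$ and $0\le\pi\le1$, define
$$\rho_\theta(\pi)=\max\{r\in[\pi,1]:D(r\|\pi)\le\theta\}.$$
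This function is continuous and nondecreasing, with $\rho_\theta(0)=0$. It is concave because $D$ is jointly convex. The Chernoff bound reads
\begin{equation}\label{eq:chernoff}
\Pr\{{\rm Bin}(B,\pi)>\rho_\theta(\pi)B\}\le e^{-\theta B}.
\end{equation}
The tradeoff near capacity will be described by
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\frac1{\sqrt{2\theta}}\int_{-\infty}^\infty\big[\rho_\theta(Q(t))-Q(t)\big]{\rm d}t .
\end{equation}

\begin{lemma}\label{lem:kappa}
For $0<\pi<1$,
\begin{align}
\rho_\theta(\pi)&\le\pi+\sqrt{2\theta\pi(1-\pi)}+2\theta,\label{eq:rho1}\\
\rho_\theta(\pi)&\le2(\theta+\sqrt\pi)/\ln(1/\pi).\label{eq:rho2}
\end{align}
Moreover, $\kappa(\theta)$ is finite and $\limsup_{\theta\to0}\kappa(\theta)\le\kappa_0<2$.
\end{lemma}
\begin{IEEEproof}
For $0<z\le1-\pi$,
\begin{align*}
D(\pi+z\|\pi)&=\int_0^z\frac{(z-u)\,{\rm d}u}{(\pi+u)(1-\pi-u)}\\
&\ge\frac{z^2}{2(\pi(1-\pi)+z)},
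\end{align*}
which gives \eqref{eq:rho1}. The bound $D(r\|\pi)\ge\lambda r-\pi e^\lambda$, with $\lambda=\frac12\ln(1/\pi)$, gives \eqref{eq:rho2}.

Let $K\ge1$. In \eqref{eq:kappa}, use \eqref{eq:rho1} for $|t|\le K$ and $\rho_\theta\le1$ for $t<-K$. For $t>K$, use \eqref{eq:rho2} and $Q(t)\le e^{-t^2/2}$. The integral is then at most
$$\kappa_0\sqrt{2\theta}+4K\theta+e^{-K^2/2}+4(\theta+e^{-K^2/4})/K .$$
This is finite. With $K=\theta^{-1/3}$ it equals $\kappa_0\sqrt{2\theta}+O(\theta^{2/3})$.

Finally, compare the planar Gaussian measure of the square $[-t,t]^2$ with that of its inscribed disc. This gives $(1-2Q(t))^2\ge1-e^{-t^2/2}$. Hence $\kappa_0\le\frac12\int e^{-t^2/4}{\rm d}t<1.78$.
\end{IEEEproof}

The value in \eqref{eq:k0} is obtained by numerical integration. The last lemma, used only for the converse, is the subadditivity of a Choquet integral \cite{denneberg}.

\begin{lemma}\label{lem:choquet}
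Let $U=\sum_jw_jI_j$, where $w_j\ge0$ and the $I_j$ are arbitrarily dependent indicators with means $\pi_j$. Then
$$\sum_jw_j\rho_\theta(\pi_j)\ge\int_0^\infty\rho_\theta(\Pr\{U>z\})\,{\rm d}z .$$
\end{lemma}
\begin{IEEEproof}
The function $\rho_\theta$ is a uniform limit of nonnegative combinations of the functions $\min(\pi,a)$, $0<a\le1$. It suffices to treat one of these. Choose $z_0$ with $\Pr\{U>z_0\}\le a\le\Pr\{U\ge z_0\}$. Let $T\in[0,1]$ be a random variable of mean $a$ that equals 1 on $\{U>z_0\}$ and 0 on $\{U<z_0\}$. Then
$$\int_0^\infty\min(\Pr\{U>z\},a)\,{\rm d}z=\E[UT]=\sum_jw_j\E[I_jT],$$
and $\E[I_jT]\le\min(\pi_j,a)$.
\end{IEEEproof}

\section{Error Exponent near Capacity for BMS Channels}
\begin{theorem}\label{th:main}
Fix a BMS channel with $0<C<1$ and a number $\theta>0$. As $b\to\infty$, there are rates
\begin{equation}\label{eq:main}
R_b=C-(\kappa(\theta)+o(1))\sqrt{2V\theta/b}
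\end{equation}
for which $E_{\rm lin}(R_b)\ge\theta/b$.
\end{theorem}
\begin{IEEEproof}
Fix a large integer $K$, put $\eta=K^{-2}$, and take $s$ from Lemma~\ref{lem:mds}. Below, $b$ is large in terms of $K$, $\theta$ and the channel.

\emph{Levels.} Level 1 is frozen and ends at $m_1=\lceil bH-K\sigma\rceil$. It is followed by $2K^3$ \emph{central} levels of width $s\lceil\eta\sigma/s\rceil$. The remaining levels are called \emph{late}, and are defined by
$$m_j=\min\{b,\lceil2m_{j-1}-bH\rceil\}.$$
There are $J=O(\log b)$ levels. Put $\tau_j=(m_{j-1}-bH)/\sigma$. For a central level, $\tau_j$ tends to $t_j=-K+(j-2)\eta$ as $b\to\infty$. For a late level, $K\le\tau_j\le b/\sigma$ and $w_j\le2\tau_j\sigma$. Also, $\tau_j$ at least doubles from one late level to the next.

\emph{Node rules.} Put $\Delta_j=b^{1/4}$ at central levels and $\Delta_j=\tau_j\sigma/2$ at late levels. At level $j\ge2$, a node lists the words $x'$ that agree with its first $m_{j-1}$ sockets and satisfy
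\begin{equation}\label{eq:list}
\imath(x',y)\le m_{j-1}-\Delta_j .
\end{equation}
If the list has exactly one word, the node returns the level-$j$ symbol of that word. Otherwise it returns an erasure.

Let $A_j$ be the event that the transmitted word $x$ violates \eqref{eq:list}. Let $F_j$ be the event that some $x'\ne x$ is listed. The cost of the node's outcome is at most $1_{A_j}+2\cdot1_{F_j}$. By channel symmetry, the joint law of these events does not depend on $x$. Given the transmitted codeword, events at different nodes are independent.

\emph{Choice of $\mathbf G$.} Since $\sum_{x'}2^{-\imath(x',y)}=1$, at most $2^{m_{j-1}-\Delta_j}$ words satisfy \eqref{eq:list}. For a uniformly random invertible $\mathbf G$, a given $x'\ne x$ agrees with $x$ on $m$ given sockets with probability at most $2^{-m}$. Hence the average of $\sum_{j\ge2}2^{\Delta_j}\Pr(F_j)$ over $\mathbf G$ is at most $J$. Fix a matrix for which
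\begin{equation}\label{eq:F}
\Pr(F_j)\le J\,2^{-\Delta_j}\qquad\text{for all }j\ge2 .
\end{equation}

\emph{Central levels.} The central limit theorem gives $\Pr(A_j)\to Q(t_j)$, and \eqref{eq:F} gives $\Pr(F_j)\to0$. For large $b$, therefore,
$$\rho_\theta(\Pr(A_j))+2\rho_\theta(\Pr(F_j))\le\rho_\theta(Q(t_j))+\eta .$$
Let $\mathcal C_j$ consist of $w_j/s$ interleaved copies of the code of Lemma~\ref{lem:mds}, with $r$ equal to the right-hand side. By \eqref{eq:chernoff}, the level fails with probability at most $2e^{-\theta B}$. Its redundancy is at most $\rho_\theta(Q(t_j))+2\eta$.

The function $\rho_\theta(Q(t))$ is monotone with values in $[0,1]$. Its Riemann sum with step $\eta$ thus differs from its integral by at most $\eta$. The central levels contribute to \eqref{eq:rate} at most
$$\sigma\Big[\int_{-K}^K\rho_\theta(Q(t))\,{\rm d}t+\eta+4K\eta+o(1)\Big].$$
Since $\int_{-K}^KQ(t)\,{\rm d}t=K$, level 1 and the central levels together contribute at most
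\begin{equation}\label{eq:central}
bH+\sigma\big[\kappa(\theta)\sqrt{2\theta}+5/K+o(1)\big].
\end{equation}

\emph{Late levels.} Here $A_j$ is the event $\imath(x,y)>bH+\tau_j\sigma/2$. The terms of $\imath$ have an exponential moment, and $\tau_j\sigma\le b$. The Chernoff bound therefore gives $\Pr(A_j)\le e^{-c_2\tau_j^2}$, with $c_2>0$ depending only on the channel. From \eqref{eq:F} and $\sigma\ge V\tau_j$,
$$\Pr(F_j)\le2^{-\tau_j\sigma/4}\le2^{-V\tau_j^2/4}.$$
For large $K$ it follows that $\Pr(A_j\cup F_j)\le e^{-c_3\tau_j^2}$, where $c_3>0$ again depends only on the channel.

By \eqref{eq:chernoff} and \eqref{eq:rho2}, except with probability $e^{-\theta B}$, the fraction of nodes whose outcome is not correct is at most
$$\delta_j=\frac{2(\theta+1)}{c_3\tau_j^2}.$$
For large $K$ this is below $1/2$. Replace erasures by zeros, and protect each of the $w_j$ socket positions by the code of Lemma~\ref{lem:binary} with $\delta=\delta_j$. Its redundancy is $O(\delta_j^{2/3})=O(\tau_j^{-4/3})$. The late levels thus contribute to \eqref{eq:rate}
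\begin{equation}\label{eq:late}
O\Big(\sigma\sum_{j\ {\rm late}}\tau_j^{-1/3}\Big)=O(\sigma K^{-1/3}),
\end{equation}
with constants depending only on $\theta$ and the channel.

\emph{Conclusion.} The block error probability is at most $2Je^{-\theta B}=2Je^{-n\theta/b}$. For fixed $b$, each node rule takes constant time, so encoding and decoding take time $O(n)$. By \eqref{eq:rate}, \eqref{eq:central} and \eqref{eq:late},
$$C-R\le\sqrt{V/b}\,\big[\kappa(\theta)\sqrt{2\theta}+O(K^{-1/3})+o(1)\big].$$
Letting $K\to\infty$ slowly with $b$ gives \eqref{eq:main}.
\end{IEEEproof}

\begin{corollary}
For every BMS channel with $0<C<1$,
$$\liminf_{\varepsilon\to0}\frac{E_{\rm lin}(C-\varepsilon)}{E_{\rm sp}(C-\varepsilon)}\ge\frac1{\kappa_0^2}>\frac14 .$$
In particular, $E_{\rm lin}(R)>E_{\rm BZ}(R)$ for all $R<C$ sufficiently close to $C$.
\end{corollary}
\begin{IEEEproof}
Let $\kappa'>\kappa_0$. By Lemma~\ref{lem:kappa}, there is a $\theta$ with $\kappa(\theta)<\kappa'$. Take $b=\lceil2V\theta\kappa'^2/\varepsilon^2\rceil$. For small $\varepsilon$, Theorem~\ref{th:main} gives $R_b\ge C-\varepsilon$ and exponent $\theta/b=(1-o(1))\varepsilon^2/(2V\kappa'^2)$. Both claims follow from \eqref{eq:sp} and \eqref{eq:quarter}.
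\end{IEEEproof}

The function $\kappa(\theta)$ is exact for a natural class of decoders. A \emph{bounded-distance} decoder for a check code of minimum symbol distance $d$ succeeds if and only if the cost is below $d$. For the zero code, put $d=B+1$. The codes of Theorem~\ref{th:main} keep their guarantee under such decoders. Their node rules are symmetric, and they have $o(\sqrt b)$ levels when $K$ grows slowly.

\begin{theorem}\label{th:converse}
Fix a BMS channel with $0<C<1$ and a number $\theta>0$. For each $b$, take any invertible $\mathbf G$, any division into $J=o(\sqrt b)$ levels, any symmetric node rules, and any check codes with bounded-distance decoders. Suppose that, as $B\to\infty$, the rate is at least $R$ and the multistage decoder has exponent at least $\theta/b$. Then, as $b\to\infty$,
$$R\le C-(\kappa(\theta)-o(1))\sqrt{2V\theta/b}.$$
\end{theorem}
\begin{IEEEproof}
Let $I_j$ indicate that the outcome of a node at level $j$ is not correct. Put $\pi_j=\E I_j$ and $U=\sum_jw_jI_j$, and let $d_j$ be the minimum distance of $\mathcal C_j$.

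Decoding fails whenever $I_j=1$ at $d_j$ or more nodes. The bound \eqref{eq:chernoff} is exponentially tight, so an exponent of at least $\theta$ per node requires $\liminf_Bd_j/B\ge\rho_\theta(\pi_j)$. The Singleton bound, \eqref{eq:rate} and Lemma~\ref{lem:choquet} give
\begin{equation}\label{eq:conv}
b(1-R)\ge\int_0^\infty\rho_\theta(\Pr\{U>z\})\,{\rm d}z .
\end{equation}

By symmetry, $x$ may be taken uniform. Given $y$, the word $x$ is determined by the set $\{j:I_j=1\}$ and the true symbols at those levels, because the node rules supply the other symbols in order. Hence $\sum_x2^{-U(x,y)}\le2^J$, and so $\E\,2^{\imath-U}\le2^J$. By Jensen's inequality,
$$\E(\imath-U)_+\le\log_2(1+2^J)=o(\sigma).$$
With the central limit theorem, this gives
$$\liminf_{b\to\infty}\Pr\{U>bH+t\sigma\}\ge Q(t)$$
for each $t$. With Chebyshev's inequality, it gives
$$\E(bH-K\sigma-U)_+\le\sigma/K+o(\sigma)$$
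for each fixed $K>0$.

In \eqref{eq:conv}, use $\rho_\theta(\pi)\ge\pi$ for $z<bH-K\sigma$, and Fatou's lemma for $|z-bH|\le K\sigma$. The result is
$$\frac{b(C-R)}\sigma\ge\int_{-K}^K[\rho_\theta(Q(t))-Q(t)]\,{\rm d}t-\frac1K-o(1).$$
Letting $K\to\infty$ completes the proof.
\end{IEEEproof}

\section{Error Exponent for the Low-Noise BSC}
In the previous section, each level needs its own margin against fluctuations of the noise. On a BSC with small $p$, almost all the redundancy can be placed in one level, whose cost is bounded by the total number of errors. The variable nodes below compute extended Hamming syndromes, as in the tensor product codes of Wolf \cite{wolf}. Recall that $E_{\rm sp}(1-h(\delta))=D(\delta\|p)$ for $p<\delta<1/2$.

\begin{theorem}\label{th:low}
Fix $c>1$, and consider the BSC with crossover probability $p$ at rate $R=1-h(cp)$. Then
$$\lim_{p\to0}\frac{E_{\rm lin}(R)}{E_{\rm sp}(R)}=1,\qquad\lim_{p\to0}\frac{E_{\rm BZ}(R)}{E_{\rm sp}(R)}=0 .$$
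\end{theorem}
\begin{IEEEproof}
Fix $c'\in(1,c)$, and choose $f>0$ with
$$c'+(2+4c_1)f<c .$$
Choose $\gamma\in(0,1/c)$ so small that $\lambda=\frac12\ln(1/\gamma)$ satisfies $\lambda f-1\ge c\ln c$. Take $s$ from Lemma~\ref{lem:mds} with $\eta=f\gamma$. None of these constants depends on $p$. For small $p$, let $b=2^a$ satisfy $\gamma/2<bp\le\gamma$.

\emph{Variable nodes.} Label the $b$ positions by the vectors $l\in\F_2^a$. The first socket carries the parity $\sum_lx_l$. The next $a$ sockets carry the address sum $\sum_lx_l\,l$. The remaining sockets carry the bits $x_l$ whose label has weight at least 2. This map is invertible: the address sum gives the bits with labels of weight 1, and the parity then gives $x_0$.

\emph{Levels.} Level 1 is frozen. It contains the parity and $a\bmod s$ of the address sockets. Level 2 contains the other address sockets. It uses interleaved copies of the code of Lemma~\ref{lem:mds} with $r=c'pb$. Level 3 contains the remaining sockets. Its $B(b-a-1)\ge n/2$ bits form a single word of the code of Lemma~\ref{lem:binary} with $\delta=4fp$.

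For small $p$, both $a$ and $\ln(1/(4fp))$ are at most $\log_2(1/p)$. The overall redundancy is then at most
$$\frac{2sp}\gamma+(c'+2f+4c_1f)\,p\log_2\frac1p .$$
Since $h(cp)\sim cp\log_2(1/p)$, the rate is at least $R$ for small $p$.

\emph{Decoding.} Let $e_i$ be the number of channel errors at node $i$. At level 2, a node returns an erasure if its received word has odd parity. Otherwise it returns the address sockets of its received word. An erasure requires $e_i\ge1$, and a wrong symbol requires $e_i\ge2$. The total cost is therefore at most $\sum_ie_i$. Level 2 succeeds whenever $\sum_ie_i\le c'pn$, so it fails with probability at most $e^{-nD(c'p\|p)}$.

Each node now knows the address sum of its error pattern. If its parity is odd, it flips the received bit with that label. It then returns the level-3 sockets of the resulting word. Nodes with $e_i\le1$ return no wrong bits, and the others return at most $2e_i$. Thus level 3 succeeds whenever
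$$Y=\sum_ie_i1\{e_i\ge2\}\le fpn .$$
Put $z=bpe^\lambda\le1$. Then
$$\E\,e^{\lambda e_i1\{e_i\ge2\}}\le1+\sum_{k\ge2}\frac{z^k}{k!}\le1+z^2\le1+bp .$$
By Markov's inequality,
$$\Pr\{Y>fpn\}\le e^{-pn(\lambda f-1)}\le e^{-nD(c'p\|p)},$$
where the last step uses $D(\delta\|p)\le\delta\ln(\delta/p)$ for $\delta>p$.

It follows that $D(c'p\|p)\le E_{\rm lin}(R)\le D(cp\|p)$ for small $p$. As $p\to0$, the ratio of the two bounds tends to
$$\frac{c'\ln c'-c'+1}{c\ln c-c+1}.$$
Letting $c'\to c$ proves the first limit.

\emph{The Blokh--Zyablov exponent.} In \eqref{eq:bz}, $r-R\le h(cp)$. For small $p$, the substitution $x=1-h(\delta)$ shows that the integral is at least
$$\int_{cp}^{\sqrt p}\frac{h'(\delta)\,{\rm d}\delta}{\delta\ln(\delta/p)}\ge\frac13\log_2\frac1p\cdot\ln\frac{\ln(1/\sqrt p)}{\ln c}.$$
Hence $E_{\rm BZ}(R)=O(p/\ln\ln(1/p))$, while $E_{\rm sp}(R)$ has order $p$.
\end{IEEEproof}

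\section{Conclusion}
The Blokh--Zyablov exponent has been shown not to limit linear-time decoding. With variable nodes whose length is tied to the target exponent, D-GLDPC codes exceed it near the capacity of every BMS channel with $0<C<1$. For fixed $bE$, the tradeoff is exact among the bounded-distance multistage decoders of Theorem~\ref{th:converse}. On the BSC at rate $1-h(cp)$, the sphere-packing exponent is attained asymptotically as $p\to0$.

Whether linear-time codes attain the sphere-packing exponent on a fixed channel is left open. Theorem~\ref{th:converse} places no restriction on decoders outside its class.

\end{document}
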